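# An exponential lower bound for deterministic active set methods with exact subspace minimization in bound constrained convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study active set methods that guess a face of the box, minimize the objective exactly on that face, and accept the result if it is better. A guess may add any number of bounds, release any number of bounds with negative multipliers, and release up to $k$ others. It may use all information about the objective at points no better than the current iterate, but none from better points. For every deterministic method of this kind, we construct a smooth strongly convex function of $n\geqslant k+2$ variables on which the method needs at least $3^{\lfloor n/(k+2)\rfloor}-1$ iterations to halve the initial error. Gradient projection halves the same error within $16n^2$ iterations. The function depends on the method, is not quadratic, and may have an exponentially large condition number. Adaptations of known arguments show that the exponential bound fails if either determinism or the restriction on information is dropped.

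*Keywords:* Bound constrained problem; Active set method; Convex optimization; Pivot rule; Lower bound

## 1. Introduction

We consider the problem

$$\min\ f(x)\quad \text{s.t. } x\in K=\{x\in R^n: -1\leqslant x_i\leqslant 1,\ i=1,\ldots,n\}, \tag{1.1}$$

where $f$ is continuously differentiable and strictly convex.

An active set method for (1.1) moves among the $3^n$ faces of $K$. Xiao and Wei [13] motivate their subspace limited memory BFGS algorithm by the danger that a classical method, which changes one bound at a time, visits exponentially many of them. Their algorithm departs from the classical scheme in two ways. It changes many bounds at once, using projection [2] and the guessing technique of [6]. It also avoids solving subproblems exactly. This raises two questions. Is the classical scheme exponential on convex problems however cleverly the bound is chosen? If so, are rapid changes of the active set enough to cure it?

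Exponential examples for particular rules go back to Klee and Minty [10]. They include Zadeh's history-based rule for linear programming [4] and Wolfe's method for the minimum norm point [3]. Lower bounds valid for all pivot rules were obtained recently by Disser and Mosis [5] for polynomials on the cube, and by Bach, Disser, Huiberts and Mosis [1] for maximizing a convex function over a polytope. Those problems are nonconvex. The existence of a polynomial rule for strictly convex quadratic minimization is stated as open in [5].

Lower bounds for whole classes of algorithms are also known in combinatorial models. Schurr and Szabó [12] gave an almost quadratic deterministic bound for acyclic unique sink orientations. The work closest to ours is that of Gärtner [7]. He showed that a deterministic algorithm for an abstract optimization problem on $n$ elements needs $2^n-1$ oracle calls, whereas a randomized one needs $e^{O(\sqrt n)}$. His oracle may return an arbitrary improvement, and his lower bound uses this freedom. Exact minimization over a face gives the best improvement, and so disposes of all its subfaces at once.

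In this paper we answer both questions for deterministic black-box methods that minimize exactly over each chosen face and always continue from the best iterate. Every such method that releases only bounds with negative multipliers needs $3^{\lfloor n/2\rfloor}-1$ iterations on some smooth strongly convex problem, however many bounds it changes at a time. The same holds for the classical method with exact line searches. The bound remains superpolynomial if $o(n/\log n)$ further bounds may be released at each iteration. We know of no earlier superpolynomial bound on convex problems that holds for all such rules.

We borrow from [7] the idea of an adversary that gives up one face at a time. We also use the familiar device of building a hard convex function as a maximum of successively revealed pieces [11]. The new step is to split the variables into blocks that protect one another. While the method minimizes over some blocks, the bounds in another block keep the objective value high. A very small quadratic term then decides where the minimizer lies.

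Section 2 defines the class of methods, and Section 3 proves the lower bound. Section 4 compares it with three methods outside the class. Section 5 lists what remains open.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $\nabla f_i(x)$ for the $i$th partial derivative, and $[\cdot]^+$ for the projection onto $K$. For an index set $B$, $x_B$ is the corresponding subvector of $x$.

## 2. Algorithm

A *pattern* is a vector with entries in $\{-1,0,1\}$. A pattern $s\in R^n$ determines the face

$$K(s)=\{x\in K: x_i=s_i \text{ whenever } s_i\neq 0\},$$

and $s$ itself is the center of this face. For patterns of equal length, we write $s\preceq s'$ if $s'_i=s_i$ whenever $s_i\neq0$. Thus $s'$ has all the active bounds of $s$.

If $|x_i|=1$, the multiplier of this active bound is

$$\lambda_i(x)=-x_i\nabla f_i(x). \tag{2.1}$$

The bound is *binding* if $\lambda_i(x)\geqslant0$. We call $x$ a *face minimizer* if it minimizes $f$ on the smallest face that contains it. Every vertex is a face minimizer, and so is the minimizer of $f$ on any face. A face minimizer solves (1.1) exactly when all its active bounds are binding.

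**Algorithm 2.1.** (Active set method with exact subspace minimization)

*Step 0.* Given a vertex $x^0$ of $K$ and an integer $k\geqslant0$, set $t=0$.

*Step 1. Stopping test.* If all active bounds at $x^t$ are binding, stop.

*Step 2. Guess a face.* Choose a pattern $s^t$ such that $s^t_i=x^t_i$ for all but at most $k$ of the bounds that are binding at $x^t$.

*Step 3. Subspace minimization.* Compute the minimizer $z^t$ of $f$ on $K(s^t)$.

*Step 4. Acceptance.* Set $x^{t+1}=z^t$ if $f(z^t)<f(x^t)$, and $x^{t+1}=x^t$ otherwise. Increase $t$ by one and go to Step 1.

A particular method is specified by the rule in Step 2. We place no limit on its memory or computing time, and require only the following.

**Assumption 2.1.** The rule is a deterministic function $s^t=\mathcal R(x^0,\ldots,x^t;f)$. It gives the same pattern for two objectives $f$ and $g$ whenever

$$\max\{f,c\}=\max\{g,c\}\ \text{ on } K \tag{2.2}$$

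for some $c<f(x^t)$.

**Remark**

(1) We have $f\geqslant f(x^t)$ at $x^0$ and on all the faces $K(s^0),\ldots,K(s^{t-1})$. Under (2.2), $f$ and $g$ agree near each such point in $K$. So Assumption 2.1 allows a rule to use values and derivatives of every order on all the faces tried so far, together with any quasi-Newton matrices built from them.

(2) A *pivot* is an iteration in which $s^t$ is obtained from the active set of $x^t$ by dropping one bound with a negative multiplier. It strictly decreases $f$. Every pivot rule satisfies Step 2 with $k=0$, and so does the rule that drops all such bounds together.

(3) The estimate of [6,13] fixes $x_i$ at $-1$ if $x_i\leqslant-1+a_i(x)\nabla f_i(x)$, and at $1$ if $x_i\geqslant1+b_i(x)\nabla f_i(x)$, where $a_i,b_i\geqslant0$. It retains every binding bound. Hence it satisfies Step 2 with $k=0$ for all choices of $a_i$ and $b_i$.

The next lemma lets us modify an objective below the current value without changing the past.

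**Lemma 2.1.** *Let Assumption 2.1 and (2.2) hold. Suppose that Algorithm 2.1 applied to $f$ produces $x^0,\ldots,x^t$ with $f(x^t)>c$. Then it produces the same points for $g$. If it does not stop at $x^t$, it also chooses the same $s^t$.*

**Proof.** Suppose that both runs have reached $x^\tau$, where $\tau\leqslant t$. Since $f(x^\tau)>c$, the gradients agree at $x^\tau$, and the rule chooses the same pattern. If $\tau<t$, then $f\geqslant f(x^{\tau+1})>c$ on $K(s^\tau)$. So $f=g$ on this face, and the next iterates agree. □

## 3. Complexity analysis

Let $n\geqslant k+2$ and $m=\lfloor n/(k+2)\rfloor$. Partition $\{1,\ldots,n\}$ into $k+2$ *blocks*, each with at least $m$ indices. Fix an integer $N$ with $2\leqslant N\leqslant3^m-1$, and put

$$\delta=\frac1{4N},\qquad \eta=\frac{\delta}{8n},\qquad c_j=2-\frac jN\quad (j=0,\ldots,N-1). \tag{3.1}$$

Then $\delta\leqslant1/8$, $c_j>1$ and $c_{j-1}-c_j=4\delta$.

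We need a smooth maximum. Take an even $C^\infty$ probability density $\rho\leqslant1/\delta$ supported in $[-\delta,\delta]$, and set

$$\psi(r)=\int|r-u|\rho(u)\,du,\qquad \Phi(a,b)=\tfrac12\big(a+b+\psi(a-b)\big).$$

The function $\Phi$ is convex and $C^\infty$. Its partial derivatives are nonnegative and sum to one, and $0\leqslant\psi''=2\rho\leqslant2/\delta$. Moreover,

$$\max\{a,b\}\leqslant\Phi(a,b)\leqslant\max\{a,b\}+\delta/2,\qquad \Phi(a,b)=\max\{a,b\}\ \text{ if } |a-b|\geqslant\delta. \tag{3.2}$$

The objective is assembled from at most $N$ pieces. Piece $j$ is specified by a pattern $p^j\in R^n$ and a block $B_j$ with $p^j_{B_j}\neq0$. Define

$$\ell_j(x)=\sum_{i\in B_j,\ p^j_i\neq0}(1-p^j_ix_i),\qquad q_j(x)=\|x-2p^j\|^2-\|p^j\|^2,$$

$$\phi_j(x)=c_j-3\ell_j(x)+\eta q_j(x), \tag{3.3}$$

and

$$f_{-1}(x)=\eta\|x\|^2,\qquad f_j=\Phi(f_{j-1},\phi_j). \tag{3.4}$$

In this section $f_j$ always denotes a function in (3.4), and $\nabla f_j$ is its full gradient.

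On $K$ we have $\ell_j\geqslant0$ and $0\leqslant q_j\leqslant8n$, and $q_j$ vanishes only at $p^j$. For a pattern $y\in R^n$,

$$\ell_j(y)=0\ \text{ if } p^j_{B_j}\preceq y_{B_j},\qquad \ell_j(y)\geqslant1\ \text{ otherwise}. \tag{3.5}$$

The first two lemmas hold for any choice of the pieces.

**Lemma 3.1.** *Let $0\leqslant j\leqslant N-1$.*

(a) *The function $f_j$ is $C^\infty$ and strongly convex on $R^n$. On $K$ it satisfies*

$$\|\nabla f_j\|\leqslant4\sqrt n,\qquad \frac1{16nN}\,I\leqslant\nabla^2f_j\leqslant257\,nN^2I. \tag{3.6}$$

(b) *The minimizer of $f_j$ is $0$, and $f_j(0)=0$.*

(c) *For $0\leqslant i\leqslant j$, we have $f_j\geqslant\phi_i$ and*

$$\max\{f_j,c_i-2\delta\}=\max\{f_i,c_i-2\delta\}\ \text{ on } K.$$

**Proof.** (a) The gradient of $f_j$ is a convex combination of the gradients of $f_{-1},\phi_0,\ldots,\phi_j$. Each of these has norm at most $(3+6\eta)\sqrt n\leqslant4\sqrt n$ on $K$.

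The Hessian of $f_j$ is a convex combination of $\nabla^2f_{j-1}$ and $\nabla^2\phi_j=2\eta I$, plus

$$\tfrac12\psi''(f_{j-1}-\phi_j)\,(\nabla f_{j-1}-\nabla\phi_j)(\nabla f_{j-1}-\nabla\phi_j)^{\mathrm T}.$$

This term is positive semidefinite, and its norm on $K$ is at most $64n/\delta=256nN$. Since $2\eta=1/(16nN)$ and there are at most $N$ pieces, (a) follows by induction.

(b) By (3.5), $\phi_i(0)\leqslant2-3+\delta<-\delta$ for every $i$. So (3.2) gives $f_j=f_{-1}$ near $0$, and convexity completes the argument.

(c) The inequality follows from (3.2). For the identity, note that $\phi_j\leqslant c_j+\delta$ on $K$. At a point of $K$ where $f_{j-1}\geqslant c_j+2\delta$, we therefore have $f_j=f_{j-1}$. At any other point of $K$,

$$f_{j-1}\leqslant f_j\leqslant\Phi(c_j+2\delta,c_j+\delta)=c_j+2\delta.$$

For $i<j$ we have $c_j+2\delta\leqslant c_i-2\delta$, so the identity follows by induction on $j$. □

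**Lemma 3.2.** *Let $y\in R^n$ be a pattern with $p^j_{B_j}\preceq y_{B_j}$, and suppose that $p^i_{B_i}\not\preceq y_{B_i}$ for all $0\leqslant i<j$. Then $f_j=\phi_j$ near $y$.*

**Proof.** By (3.5), $\phi_j(y)\geqslant c_j>1$ and $\phi_i(y)<0$ for $i<j$. Also $f_{-1}(y)\leqslant\delta/8$. Hence (3.2) gives

$$f_{j-1}(y)\leqslant\delta/8+j\delta/2<1/4.$$

Thus $\phi_j-f_{j-1}>\delta$ near $y$, and (3.2) applies. □

We now choose the pieces in response to the method. Suppose that pieces $0,\ldots,j$ have been chosen. A pattern on a block $B$ is called *retired* if it equals $p^i_B$ for some $i\leqslant j$ with $B_i=B$. All other patterns on $B$ are *live*.

**Lemma 3.3.** *Let Assumption 2.1 hold. For each $t=0,\ldots,N-1$, one can choose $j\leqslant t$ and pieces $0,\ldots,j$ with the following properties.*

(i) *Algorithm 2.1 applied to $f_j$ has $x^t=p^j$, and $f_j=\phi_j$ near $p^j$.*

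(ii) *On each block, if $v$ is retired and $v\preceq v'$, then $v'$ is retired.*

(iii) *For every block $B\neq B_j$, the pattern $p^j_B$ is maximal among the live patterns on $B$.*

**Proof.** For $t=0$, take $p^0=x^0$ and any block $B_0$. Lemma 3.2 gives (i). Properties (ii) and (iii) hold because $x^0$ has no zero entry.

Suppose that the properties hold for some $t\leqslant N-2$. By (i), (2.1) and (3.3), the multipliers of the active bounds at $x^t$ are

$$\lambda_i(x^t)=\begin{cases}2\eta-3<0,& i\in B_j,\\ 2\eta>0,& i\notin B_j.\end{cases} \tag{3.7}$$

So the method does not stop. Let $s=s^t$ be its guess.

*Case 1: $s_B$ is retired for some block $B$.* Then $\ell_i=0$ on $K(s)$ for some $i\leqslant j$. On this face,

$$f_j\geqslant\phi_i\geqslant c_i\geqslant c_j=f_j(x^t).$$

Hence $x^{t+1}=x^t$, and we add no piece.

*Case 2: $s_B$ is live for every block $B$.* There are $k+1$ blocks other than $B_j$, and all their active bounds are binding by (3.7). Step 2 gives up at most $k$ of these bounds. So some block $B'\neq B_j$ satisfies $p^j_{B'}\preceq s_{B'}$. By (iii), $s_{B'}=p^j_{B'}$, and this is a maximal live pattern.

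At most $j+1\leqslant N-1<3^m-1$ patterns have been retired. Hence $B'$ still has a nonzero live pattern. The zero pattern is therefore not maximal, and $s_{B'}\neq0$.

On each block $B$, choose a maximal live pattern $p^{j+1}_B\succeq s_B$. Necessarily $p^{j+1}_{B'}=s_{B'}$. Put $B_{j+1}=B'$, which defines piece $j+1$ and retires $s_{B'}$. Since this pattern was a maximal live one, (ii) is preserved. The retired patterns on the other blocks are unchanged, so (iii) holds for $j+1$.

By (ii), no previously retired pattern lies below a block of $p^{j+1}$. Lemma 3.2 gives $f_{j+1}=\phi_{j+1}$ near $p^{j+1}$. Since $\ell_{j+1}=0$ on $K(s)$,

$$f_{j+1}(x)\geqslant c_{j+1}+\eta q_{j+1}(x)\geqslant c_{j+1}=f_{j+1}(p^{j+1}),\qquad x\in K(s). \tag{3.8}$$

Thus $p^{j+1}\in K(s)$ is the minimizer of $f_{j+1}$ on $K(s)$.

Finally, apply Lemma 3.1(c) and Lemma 2.1 with $c=c_j-2\delta$. They show that the method, run on $f_{j+1}$, also produces $x^0,\ldots,x^t$ and guesses $s$. Since $c_{j+1}<c_j$, it accepts $x^{t+1}=p^{j+1}$. This proves (i). □

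We can now prove the main result.

**Theorem 3.1.** *Let $k\geqslant0$, $n\geqslant k+2$, and let $N$ be an integer with*

$$2\leqslant N\leqslant3^{\lfloor n/(k+2)\rfloor}-1.$$

*For every starting vertex $x^0$ and every rule satisfying Assumption 2.1, there is a $C^\infty$ strongly convex function $f$ with the following properties.*

(a) *The function $f$ satisfies the bounds (3.6) on $K$. The solution of (1.1) is $0$, with $f(0)=0$, and $f(x^0)=2$.*

(b) *The iterates of Algorithm 2.1 satisfy $f(x^t)>1$ and $\|x^t\|_\infty=1$ for $t=0,\ldots,N-1$.*

*In particular, the method needs at least $N$ iterations to halve the initial error, and at least $N$ iterations to reach a point with the optimal active set.*

**Proof.** Take $f=f_j$ from Lemma 3.3 with $t=N-1$. Lemma 3.1 gives (a); here $f(x^0)=f_0(x^0)=2$ follows from part (c) of that lemma. By Lemmas 2.1 and 3.1(c), the run on $f$ produces the iterates of the construction. Each of them is a nonzero pattern $p^i$, with $f(p^i)=c_i>1$. □

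The classical method does not solve a bound constrained subproblem after each release. It drops one bound with a negative multiplier, and then performs line searches in the free variables. It fixes each variable that reaches a bound, and continues until it has a face minimizer. We call this sequence a *major iteration*.

**Theorem 3.2.** *Let $n\geqslant2$. Consider the classical method started at a vertex, with exact line searches over the feasible segment along the reduced steepest descent or reduced Newton direction. Suppose that the bound to be dropped is chosen by a rule satisfying Assumption 2.1. Then there is a $C^\infty$ strongly convex function on which the method needs at least $3^{\lfloor n/2\rfloor}-1$ major iterations to halve the initial error.*

**Proof.** Take the function $f$ constructed above for $k=0$, $N=3^{\lfloor n/2\rfloor}-1$ and the same pivot rule. We show that a major iteration from $p^j$ ends at $p^{j+1}$, for $j\leqslant N-2$.

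By (3.7), the released index $h$ lies in $B_j$. The pattern $p^j_{B_j}$ was live until piece $j$ was chosen, so by (ii) its proper subpatterns are still live at this stage. Hence Case 2 occurs.

Let $y$ be $p^j$ with its $h$th entry replaced by $p^{j+1}_h$. Then $s\preceq y\preceq p^{j+1}$. By Lemmas 3.2 and 3.1(c), $f=\phi_j$ near $p^j$ in $K$, and $f=\phi_{j+1}$ near $y$ and $p^{j+1}$ in $K$. The Hessian at these points is $2\eta I$, so the two search directions are parallel.

At $p^j$, the gradient vanishes in the previously free variables. The first search therefore changes only $x_h$. On this segment $\phi_{j+1}=c_{j+1}+\eta q_{j+1}$ is minimized at $y$. Since $f\geqslant\phi_{j+1}$, with equality at $y$, the search ends at $y$.

If $y\neq p^{j+1}$, the negative reduced gradient at $y$ is $4\eta(p^{j+1}-y)$. The feasible segment in this direction ends at $p^{j+1}$, and (3.8) shows that the second search ends there. This point is a face minimizer, so the major iteration is complete. □

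## 4. Comparison with other methods

We consider three ways of leaving the class covered by Theorem 3.1. The arguments in this section are known in substance. We include them to state the comparisons in our setting.

The first way is to release bounds without completing the subspace minimization.

**Theorem 4.1.** *For any function $f$ from Theorem 3.1, the gradient projection method*

$$x^{t+1}=\big[x^t-\nabla f(x^t)/(16n)\big]^+$$

*reaches a point with $f\leqslant1$ in fewer than $16n^2$ iterations.*

**Proof.** Nonexpansiveness of the projection, convexity and (3.6) give

$$\|x^{t+1}\|^2\leqslant\|x^t\|^2-\frac{2f(x^t)-1}{16n}.$$

Since $\|x^0\|^2=n$, we cannot have $f(x^t)>1$ for all $t<16n^2$. □

The other two ways use only pivots. Let $\mathcal B$ be the set of the $2n$ bounds. For $J\subseteq\mathcal B$, let $K_J$ be the face on which they are active. Let $v(J)$ be the minimum of $f$ on $K_J$, with $v(J)=+\infty$ if the face is empty. We abbreviate $J\cup\{h\}$ to $J+h$, and $W\setminus\{h\}$ to $W-h$.

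Suppose that the current point is a face minimizer in $K_J$, and let $W\subseteq\mathcal B\setminus J$. *Task* $(J,W)$ is to pivot, never releasing a bound in $J$, until one of two events occurs:

- the current point minimizes $f$ on $K_J$; or
- a bound outside $J\cup W$ is active.

Task $(J,\emptyset)$ needs no pivot. Task $(\emptyset,\mathcal B)$ solves (1.1).

We first allow the rule to know all of $f$, and use the argument of Kalai and Kleitman [9].

**Theorem 4.2.** *For every continuously differentiable strictly convex $f$ and every starting vertex, some sequence of at most $(2n)^{\log_2n+2}$ pivots solves (1.1).*

**Proof.** Let $D(d,w)$ be the largest number of pivots needed for a task with $\dim K_J\leqslant d$ and $|W|\leqslant w$. Split a nonempty $W$ into $W_1$ and $W_2$, where $W_1$ consists of the $\lfloor|W|/2\rfloor$ bounds with the largest values of $v(J+h)$. Carry out the following steps, stopping as soon as Task $(J,W)$ is complete.

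First perform Task $(J,W_1)$, after which some $h\in W_2$ is active. Next perform Task $(J+h,W-h)$, which reaches the minimizer on $K_{J+h}$. The multiplier of $h$ is now negative, so we pivot on $h$. The new value is below $v(J+h)$, and no bound in $W_1+h$ can become active again. Task $(J,W_2-h)$ therefore completes the work. Thus

$$D(d,w)\leqslant D(d-1,w)+2D(d,\lfloor w/2\rfloor)+1,$$

with $D(0,w)=D(d,0)=0$. Summing over the dimension gives, for $d\geqslant1$,

$$D(d,w)+1\leqslant2d\,\big(D(d,\lfloor w/2\rfloor)+1\big).$$

Iterating with $d=n$ and $w=2n$ proves the theorem. □

So an exponential lower bound for all pivot rules cannot come from a single convex function. This contrasts with the nonconvex constructions of [1,5].

Finally, we allow random choices, following Kalai [8] and Gärtner [7].

**Theorem 4.3.** *There is a randomized pivot rule, using only active sets and signs of multipliers at the iterates, that solves (1.1) from any vertex in $e^{O(\sqrt n)}$ expected pivots, for every continuously differentiable strictly convex $f$.*

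**Proof.** Perform Task $(J,W)$ recursively as follows, again stopping as soon as it is complete.

1. Put $r=\lceil|W|/2\rceil$, and draw $i$ uniformly from $\{1,\ldots,r\}$.
2. For $l=1,\ldots,i$, perform Task $(J,\{h_1,\ldots,h_{l-1}\})$. Then let $h_l$ be the first active bound in $W\setminus\{h_1,\ldots,h_{l-1}\}$.
3. Perform Task $(J+h_i,W-h_i)$, and pivot on $h_i$.
4. Perform Task $(J,W)$ from the new point.

Each recursive call has a smaller second argument or follows a pivot, so the procedure terminates.

Call $h\in W$ *open* if $v(J+h)$ is at most the current value of $f$. Only open bounds of $W$ can be active now or later in the task. Let $E(w,u)$ be the worst expected number of pivots when $|W|\leqslant w$ and at most $u$ bounds are open. Put $E(w)=E(w,w)$, and note that $E(w,0)=0$.

Consider a task with exactly $u\geqslant1$ open bounds. Line 2 costs at most $wE(\lfloor w/2\rfloor)$ in expectation, and line 3 costs at most $E(w,u-1)+1$.

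To bound line 4, imagine continuing line 2 up to $l=r$, or until the task is complete. The resulting list of distinct, initially open bounds is independent of $i$. Rank this list by decreasing $v(J+h)$. If $h_i$ has rank $l$, at least $l$ bounds are no longer open after line 3. If $i$ exceeds the length of the list, line 4 is not reached. Since $r\geqslant u/2$, the expected total is at most

$$a+E(w,u-1)+\frac2u\sum_{j<u}E(w,j),\qquad a=wE(\lfloor w/2\rfloor)+1.$$

The increasing sequence $G(u)=\sum_{j=0}^u\binom uj2^j/j!$ satisfies $G(0)=1$ and

$$G(u)=G(u-1)+\frac2u\sum_{j<u}G(j),\qquad G(u)\leqslant e^{2\sqrt{2u}}.$$

Induction gives $E(w,u)\leqslant a(G(u)-1)$. Hence, for $w\geqslant1$,

$$E(w)+1\leqslant w\,e^{2\sqrt{2w}}\big(E(\lfloor w/2\rfloor)+1\big).$$

Iterating from $w=2n$ gives $E(2n)\leqslant e^{O(\sqrt n)}$. □

Table 1 collects the results for pivots.

**Table 1.** Worst-case number of pivots on smooth strongly convex problems (1.1), $n\geqslant2$

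| Pivot rule | Number of pivots | Source |
|---|---|---|
| Every deterministic rule satisfying Assumption 2.1 | at least $3^{\lfloor n/2\rfloor}-1$ | Theorem 3.1 |
| A randomized rule using active sets and multiplier signs | at most $e^{O(\sqrt n)}$ in expectation | Theorem 4.3 |
| The best rule with full knowledge of $f$ | at most $(2n)^{\log_2n+2}$ | Theorem 4.2 |

## 5. Conclusions

Deterministic black-box active set methods that minimize exactly on each guessed face and retain the binding bounds of the best iterate are exponential in the worst case on smooth strongly convex problems. No choice of guessing rule removes this behavior, and neither do rapid changes of the active set. On our examples, gradient projection with a fixed step avoids it.

The lower bound does not apply to the algorithm of [13], which revises its guess after every quasi-Newton step. It also does not cover methods that restart from an earlier, worse iterate, or methods whose subproblems ignore the bounds on the free variables. The question in [5] about convex quadratics is not settled here, because a quadratic is determined by its derivatives at one point and cannot be revealed piece by piece. Finally, we do not know whether every randomized pivot rule satisfying the information restriction in Assumption 2.1 needs superpolynomially many pivots.
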